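# The Price of the Stochastic Wolfe Condition in Conjugate SARAH Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic conjugate frameworks of Wang and Peng select each step by a curvature condition on the next SARAH estimate. The step therefore depends on the mini-batch that updates the estimate. We determine what this costs for their restarted framework on smooth nonconvex sums of $n$ functions. The batch size and epoch length are fixed, the step cap is $H/L$ for any fixed $H>1$, and the conjugate parameter is nonnegative, at most the Fletcher–Reeves value, and clipped below one. Each mini-batch is charged once. Under average smoothness, with initial gap $\Delta$, the complexity of reaching $\mathbb E\|\nabla f\|^2\le\epsilon$ with the best line search of tolerance $c_2\in[0,1/2]$ is
$$\Theta\big(n+\min\{\sqrt{n/c_2},\,n^{2/3}\}\,L\Delta/\epsilon\big).$$
Thus a more accurate search makes the method slower in the worst case. The lower bound holds even for searches that know the whole objective. Under individual smoothness the dependence on $c_2$ is polynomially different. For fixed $c_2$, a search that proposes a step on one batch and verifies it on another attains the optimal factor $\sqrt n$.

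## 1 Introduction

We study the nonconvex problem
$$\min_{w\in\mathbb R^d}\ f(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1.1}$$
which is the smooth case of the composite problem of Wang and Peng (2023) [1]. The goal is a point with $\mathbb E\|\nabla f(w)\|^2\le\epsilon$. Throughout, $L$ is the smoothness constant, $\Delta$ bounds the initial gap, and $K=L\Delta/\epsilon$.

### 1.1 Stochastic First-Order Methods

SVRG solves (1.1) with $O(n+n^{2/3}K)$ component gradients (Reddi et al., 2016 [2]). The SARAH estimator (Nguyen et al., 2017 [3]) leads to $O(n+\sqrt nK)$, as in SPIDER (Fang et al., 2018 [4]), ProxSARAH (Pham et al., 2020 [5]) and PAGE (Li et al., 2021 [6]). Zhou and Gu (2019) [7] proved the matching lower bound for linear-span methods under average smoothness. Peng et al. (2026) [8] extended it to all randomized methods and to individual smoothness. For unrestricted methods, the two smoothness models are thus equally hard.

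### 1.2 Stochastic Conjugate Gradient (SCG) Methods

Jin et al. (2017) [9] combined SVRG with conjugate directions, and imposed the strong Wolfe curvature condition on the gradient estimates in their analysis. Wang and Peng [1] impose this condition on SARAH estimates and restart each epoch from the full gradient. They report the complexity $O((n+\epsilon^{-2})\log(1/\epsilon))$, assuming that the norm of the estimate contracts at every step.

Adaptive steps can harm variance reduction. Dubois-Taine et al. (2021) [10] and Jiang and Stich (2023) [11] gave counterexamples for SVRG with Armijo and Polyak steps. AI-SARAH (Shi et al., 2021 [12]) computes its step on the current batch, but its theory concerns a different variant. Tatzel et al. (2024) [13] studied the bias caused by reusing a batch in quadratic models. We know of no published bound that relates finite-sum complexity to the Wolfe tolerance.

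### 1.3 Motivation

The advantage of SARAH comes from the fact that its error is a martingale. Appendix C of [1] uses this fact through a variance identity from [3]. That identity is proved for steps chosen before the batch is drawn, whereas the curvature condition can be tested only afterwards.

One might hope to remove the resulting bias by choosing carefully among the acceptable steps. We show exactly how far this is possible. Under the assumptions of Section 2, our contributions are as follows; see also Table 1.

- **(a)** With batch size $b$, a two-batch search supports epochs of length of order $\sqrt b+c_2b$ (Theorem 1). It needs neither the contraction assumption nor the bounded deviation assumption of [1].
- **(b)** For small $c_2$ and in the relevant range of $b$, a single instance shows that no search benefits from longer epochs (Theorem 2).
- **(c)** These bounds determine the complexity under average smoothness and separate it from the complexity under individual smoothness (Theorem 3).
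- **(d)** For fixed $c_2$ and the adaptive Fletcher–Reeves rule, the usual search from a trial step above $1/L$ loses a factor $n^{1/6}$ in the term proportional to $K$ (Theorem 4).

| Method | Smoothness | Coefficient of $K$ |
|---|---|---|
| Best unrestricted method [4, 7, 8] | either | $\Theta(\sqrt n)$ |
| Best search (this paper) | average | $\Theta(\min\{\sqrt{n/c_2},n^{2/3}\})$ |
| Best search (this paper) | individual | $\Omega(\min\{c_2^{-2},n^{2/3}\})$ and $O(\min\{\sqrt n+c_2^{-2}\log n,n^{2/3}\})$ |
| Trial-step search, fixed $c_2$ (this paper) | individual | $\Omega(n^{2/3})$ |

*Table 1. Every complexity also has an additive term $n$. The last three rows concern Algorithm 1, with each mini-batch charged once.*

Our hard instance uses a chain of coordinates, as in Carmon et al. (2020) [14], and a saturating gate similar to that of Arjevani et al. (2023) [15]. Here the chain serves as a clock and hides nothing from the method. Our search is a form of sample splitting, related to the two-batch correction in [13] and to the reusable holdout of Dwork et al. (2015) [16].

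## 2 Preliminaries

### 2.1 SARAH Estimators and the Curvature Condition

At step $k$, a fresh batch $\mathcal B$ of $b$ distinct indices is drawn uniformly. Let $f_{\mathcal B}$ be the average of its components. Given the iterate $w_k$, the estimate $v_k$ and the direction $d_k$, define
$$v_{k+1}(\eta)=v_k+\nabla f_{\mathcal B}(w_k+\eta d_k)-\nabla f_{\mathcal B}(w_k),\qquad \phi_k(\eta)=\langle v_{k+1}(\eta),d_k\rangle .$$
Put $D_k=-\phi_k(0)$ and $e_k=v_k-\nabla f(w_k)$. The curvature condition is
$$|\phi_k(\eta)|\le c_2D_k.\tag{2.1}$$
In [1], a solution of (2.1) is truncated at a cap, which we denote by $\bar\eta$.

**Definition 1.** A step $\eta_k\in[0,\bar\eta]$ is *admissible* if it satisfies (2.1), or if $\eta_k=\bar\eta$ and $\phi_k(\eta)\le c_2D_k$ for some $\eta\ge\bar\eta$. If $D_k\le0$, every step in $[0,\bar\eta]$ is allowed. A *search* is any rule that returns admissible steps. It may be randomized and may know all the $f_i$, the history and the current batch, but not future batches.

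This includes the rule of [1]. It also permits the cap when the slope stays below $-c_2D_k$ beyond it, so an admissible step always exists. We do not impose the sufficient decrease test of [1], which their analysis does not use. Our lower bounds cover any use of that test to choose among admissible steps.

### 2.2 Stochastic Conjugate Gradient

The directions are $d_k=-v_k+\beta_kd_{k-1}$, where $\beta_k=\Psi(\beta_k^{FR},\beta_k^{PR})$ and
$$\beta_k^{FR}=\frac{\|v_k\|^2}{\|v_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{\langle v_k,v_k-v_{k-1}\rangle}{\|v_{k-1}\|^2}.$$
If an estimate vanishes, the method rests until the next restart.

### 2.3 Fundamental Assumptions

**Assumption 1 (Average smoothness).** The initial point satisfies $f(w_0)-\inf f\le\Delta$, and
$$\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w')\|^2\le L^2\|w-w'\|^2\quad\text{for all }w,w'.$$
The instance is *individually smooth* if, moreover, every $\nabla f_i$ is $L$-Lipschitz.

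**Assumption 2 (Clipped conjugate parameter).** The function $\Psi$ is Lipschitz, and $0\le\Psi(u,u')\le\min\{\beta_o,u\}$ for some $\beta_o<1$.

This restricts only the algorithm. It covers the adaptive Fletcher–Reeves (AFR) rule $\min\{\beta_o,\rho\beta^{FR}\}$ of [1] with $\rho\le1$, the FR-PR rule clipped to $[0,\beta_o]$, and plain SARAH directions.

**Assumption 3 (Cap and tolerance).** $H=L\bar\eta>1$ and $0\le c_2\le1/2$.

The parameter condition of [1] permits $H\in(1,2)$. Some lower bound on $H$ is needed: with SARAH directions, individual smoothness and $H<1-c_2$, every step equals the cap.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $H,\beta_o,\Psi$ and may change between occurrences.

**Lemma 1.** *If $d_0=-v_0$, then $\|d_k\|\le G\|v_k\|$, where $G=1/(1-\sqrt{\beta_o})$.*

*Proof.* Assumption 2 gives $\beta_k\le\sqrt{\beta_o}\,\|v_k\|/\|v_{k-1}\|$. The claim follows by induction, since $1+\sqrt{\beta_o}\,G=G$. ∎

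## 3 Algorithms

Algorithm 1 is Acc-Prox-CG-SARAH-RS of [1] with no nonsmooth term. In this case their averaging weight $\gamma$ only rescales the step, so $\bar\eta=\gamma\eta_2$ in their notation.

> **Algorithm 1 (Restarted conjugate SARAH).** In each epoch:
> 1. Set $v_0=\nabla f(w_0)$ and $d_0=-v_0$.
> 2. For $k=0,\dots,m-1$, draw a batch and call the search to obtain $\eta_k$. Set $w_{k+1}=w_k+\eta_kd_k$, $v_{k+1}=v_{k+1}(\eta_k)$ and $d_{k+1}=-v_{k+1}+\beta_{k+1}d_k$.
> 3. Start the next epoch from $w_m$.

Our search uses a routine $\mathrm{Scan}(\psi,a)$, for continuous $\psi$ with $\psi(0)<0$. It evaluates $\psi$ at $i\bar\eta/M$ for $i=1,\dots,M$, where $M=\lceil16H^2G^4\rceil$. If all values are negative, it returns $\bar\eta$. Otherwise it bisects the first cell whose right value is nonnegative, keeping the left value negative and the right value nonnegative. It returns the left endpoint once the value there is at least $-a$. For $a=0$, it returns the limit of the bisection.

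> **Algorithm 2 (Verified search).**
> 1. Draw a second, independent batch and form its slope function $\tilde\phi_k$.
> 2. Propose $\tilde\eta=\mathrm{Scan}(\tilde\phi_k+c_2D_k/4,\ c_2D_k/2)$.
> 3. Return $\tilde\eta$ if $\phi_k(\tilde\eta)\le0$ and either $\tilde\eta=\bar\eta$ or $\phi_k(\tilde\eta)\ge-c_2D_k$.
> 4. Otherwise return $\mathrm{Scan}(\phi_k,\ c_2D_k)$.

The returned step is always admissible and has $\phi_k(\eta_k)\le0$. Hence, with this search,
$$D_k\ge\|v_k\|^2\ge\|d_k\|^2/G^2.\tag{3.1}$$

## 4 Convergence Analysis

### 4.1 Optimality Criterion and Cost

As in [1], a full gradient costs $n$ and a batch costs $2b$, whatever the number of trial points. Trial points are counted in Section 5.

**Definition 2.** Consider all choices of $b$, $m$, the number of steps and the search in Algorithm 1, with one of the iterates as output. Then $\mathcal C_{\rm avg}$ is the least cost that guarantees $\mathbb E\|\nabla f\|^2\le\epsilon$ at the output on every instance of Assumption 1, in every dimension. The same quantity for individually smooth instances is $\mathcal C_{\rm ind}$.

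The critical epoch length will be
$$m_*=\sqrt b+c_2b .$$

### 4.2 A Useful Lemma

Let $\mathbb E_k$ denote expectation given the history before step $k$.

**Lemma 2.** *Use Algorithm 2, with $b\ge C$ or $b=n$. Then*
$$\mathbb E_kf(w_{k+1})\le f(w_k)-\frac{\|v_k\|^2}{16LG^2}+\bar\eta G\|e_k\|\|v_k\|,\tag{4.1}$$
$$\mathbb E_k\|e_{k+1}-e_k\|^2\le\frac{H^2G^2}{b}\|v_k\|^2,\qquad \|\mathbb E_k[e_{k+1}-e_k]\|\le\omega\|v_k\|,\tag{4.2}$$
*where $\omega=C/m_*$. If the instance is individually smooth and $c_2^2b\ge C\log n$, one may take $\omega=C/b$.*

*Proof.* See Appendix A.

### 4.3 Analysis of the Inner Loops

**Theorem 1.** *Under Assumptions 1–3, run $S$ epochs with Algorithm 2, where $b\ge C$ or $b=n$. Suppose $m\le cm_*$. Let $\hat w$ be uniform among the starting points of the $Sm$ steps. Then*
$$\mathbb E\|\nabla f(\hat w)\|^2\le\frac{128G^2L\Delta}{Sm}.$$
*If the instance is individually smooth and $c_2^2b\ge C\log n$, it suffices that $m\le cb$. If $b=n$, any $m$ is allowed.*

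*Proof.* Fix an epoch and put $V=\sum_{k<m}\mathbb E\|v_k\|^2$. Split each increment of $e_k$ into its conditional mean and a martingale difference. Since $e_0=0$, (4.2) gives, for small enough $c$,
$$\sum_{k<m}\mathbb E\|e_k\|^2\le2\Big(\frac{H^2G^2m}{b}+m^2\omega^2\Big)V\le\frac{V}{(32HG^3)^2}.$$
If $b=n$, the left side is zero. By (4.1) and Cauchy–Schwarz, the epoch decreases $\mathbb Ef$ by at least $V/(32LG^2)$. Also $\sum_{k<m}\mathbb E\|\nabla f(w_k)\|^2\le4V$. Summing over the epochs proves the claim. ∎

The next theorem shows that lengthening the epochs beyond $m_*$ cannot reduce their number.

**Theorem 2.** *Let Assumptions 2 and 3 hold, with*
$$b\le n/2,\qquad c_2\le c\min\{1,\sqrt n/b\},\qquad m\ge Cm_*,\qquad K\ge Cm_*.$$
*There is an instance of Assumption 1 on which, for every search, the following holds with probability at least $1/2$: all iterates of the first $cmK/m_*$ steps satisfy $\|\nabla f\|^2\ge4\epsilon$. If $c_2\le c/\sqrt b$, the instance is individually smooth.*

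*Proof.* See Appendix B.

In this instance the search repeatedly meets a line on which $f$ becomes flat. A batch that tilts the flat part upward by more than the tolerance forces a short step. A downward tilt forces a long one. The step length is thus correlated with the batch, and the estimate accumulates an error of one sign in another coordinate. That error then carries the iterates uphill for the rest of the epoch.

### 4.4 Complexity Analysis

**Theorem 3.** *Let Assumptions 2 and 3 hold, with $n\ge2$ and $K\ge8$. Then, uniformly in $c_2$,*
$$\mathcal C_{\rm avg}=\Theta\Big(n+\min\{\sqrt{n/c_2},\,n^{2/3}\}K\Big),$$
$$c\Big(n+\min\{c_2^{-2},n^{2/3}\}K\Big)\le\mathcal C_{\rm ind}\le C\Big(n+\min\{\sqrt n+c_2^{-2}\log n,\,n^{2/3}\}K\Big).$$

*Proof. Upper bounds.* By Theorem 1, $S=\lceil128G^2K/m\rceil$ epochs suffice. Their cost is $O(n+mb+(n/m+b)K)$. For bounded $n$, take $b=n$ and $m=1$.

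Otherwise let $B=\min\{\sqrt{n/c_2},n^{2/3}\}$, $b=\lceil B\rceil$ and $m=\lfloor cn/B\rfloor$. This is allowed because $n/B\le\sqrt B+c_2B$, and it costs $O(n+BK)$.

For individual smoothness, it remains to treat the case $B':=\sqrt n+c_2^{-2}\log n\le n^{2/3}$. Take $b=\lceil CB'\rceil$ and $m=\lfloor cn/B'\rfloor$, which costs $O(n+B'K)$.

*Lower bounds.* Define $\Phi$ by
$$\Phi(0)=0,\qquad\Phi'(u)=\min\{1,\max\{0,u+2\}\}.\tag{4.3}$$
Thus $\Phi(u)=u$ for $u\ge-1$, and $\Phi\ge-3/2$. Let every component be $\frac\Delta2\Phi(-4\sqrt\epsilon z/\Delta)$ and start from $z=0$. This instance is $L$-smooth because $K\ge8$. Its derivative is $-2\sqrt\epsilon$ for $z\le\Delta/(4\sqrt\epsilon)$, and each step moves at most $2\bar\eta\sqrt\epsilon/(1-\beta_o)$. So a successful run has at least $cK$ steps and costs at least $n+cbK$.

If $b$ and $c_2$ satisfy the hypotheses of Theorem 2, the cost is also at least $cnK/m_*$. This is trivial when $K<Cm_*$. It follows from the step count above when $m<Cm_*$, and from Theorem 2 otherwise.

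For average smoothness, first let $c_2$ be below a small constant. If $b\ge B/2$, the bound $cbK$ suffices. Otherwise $b\le n/2$ and $c_2b\le\sqrt{c_2n}$, so Theorem 2 applies, and $m_*\le2n/B$ gives the claim.

For larger $c_2$ we have $B=\Theta(\sqrt n)$. We use the theorem of [7]: when $K\ge C\sqrt n$, a method whose iterates lie in the span of the component gradients it has evaluated needs $\Omega(\sqrt nK)$ evaluations on some instance of Assumption 1. Started at zero, Algorithm 1 stays in the span of the gradients it is charged for, however its steps are chosen. When $K<C\sqrt n$, the term $n$ suffices.

For individual smoothness, the bound $cbK$ suffices unless $b$ is below a small multiple of $\min\{c_2^{-2},n^{2/3}\}$. In that case Theorem 2 gives an individually smooth instance, and $m_*\le2n^{1/3}$. ∎

**Further Discussion on $c_2$.** At $c_2=n^{-1/4}$, the coefficient of $K$ is $\Theta(n^{5/8})$ under average smoothness and $O(\sqrt n\log n)$ under individual smoothness. By [8], unrestricted methods have no such separation.

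An exact search is admissible for every tolerance. When $K=\sqrt n$ it costs $\Omega(n^{7/6})$, while the bound reported in [1] would be $O(n\log n)$. Our instances violate the contraction assumption of [1]. They show that clipping the conjugate parameter cannot replace that assumption.

## 5 Practical Searches

In practice $c_2$ is a constant, and the search starts from a trial step and enlarges it if necessary (Nocedal and Wright, 2006 [17]). Fix $1/L<\eta_-<\eta_+\le\bar\eta$. We call a search a *trial-step search* if:

- it returns $\eta_-$ whenever $\eta_-$ satisfies (2.1);
- it returns a step of at least $\eta_+$ whenever $\eta_-$ fails (2.1) and $\phi_k<0$ on $[0,\bar\eta]$.

**Theorem 4.** *Let Assumptions 1–3 hold, with $n\ge2$, $K\ge8$ and fixed $c_2>0$. Constants may also depend on $c_2$ and $L\eta_\pm$.*

*(i) With Algorithm 2, accuracy $\epsilon$ is reached with $O(n+\sqrt nK)$ component gradients in expectation, including all trial points.*

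*(ii) With the AFR rule, every trial-step search needs cost $\Omega(n+n^{2/3}K)$ on individually smooth instances, for all $b$ and $m$.*

*Proof.* See Appendix C.

## 6 Conclusions

Under average smoothness, the stochastic curvature condition multiplies the optimal coefficient $\sqrt n$ by $\Theta(\min\{c_2^{-1/2},n^{1/6}\})$. No choice among admissible steps avoids this loss, and the verified search loses no more.

The lower bounds concern Algorithm 1, and hence also the composite framework that contains it. They do not cover adaptive batch sizes, adaptive restarts or unclipped conjugate parameters. The upper bounds are proved only for smooth objectives.

## Appendix

We twice use Hoeffding's comparison theorem [18, Theorem 4]: the expectation of a convex function of a sample sum is no larger without replacement than with replacement.

### A. Proof of Lemma 2

Drop the index $k$ from $w,v,d,D,\phi$, and assume $v\ne0$. Define
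$$\zeta(s)=\nabla(f_{\mathcal B}-f)(w+sd)-\nabla(f_{\mathcal B}-f)(w),\qquad R=\int_0^{\bar\eta}\|\zeta'(s)\|\,ds .$$
Then $e_{k+1}-e_k=\zeta(\eta_k)$, and $\mathbb E_k\zeta(s)=0$ for fixed $s$. The path $\zeta$ is Lipschitz, and Assumption 1 gives $\mathbb E_k\|\zeta'(s)\|^2\le L^2\|d\|^2/b$ for almost every $s$. Hence $\mathbb E_kR^2\le H^2\|d\|^2/b$, which proves the first bound in (4.2).

Define $\tilde R$ likewise for the second batch, and let $Z=\|d\|(R+\tilde R)$. On $[0,\bar\eta]$, the functions $\phi$ and $\tilde\phi$ are within $Z$ of each other and of
$$\bar\phi(s)=\langle\nabla f(w+sd)+e_k,d\rangle .$$

*Bias.* The proposal is independent of $\mathcal B$, so $\mathbb E_k\zeta(\tilde\eta)=0$. It is rejected only if $\sup_{[0,\bar\eta]}|\phi-\tilde\phi|>c_2D/4$. By (3.1),
$$\|\mathbb E_k\zeta(\eta_k)\|\le\mathbb E_k[R\,\mathbf 1_{\rm reject}]\le\min\Big\{\mathbb E_kR,\ \frac{4\,\mathbb E_k[RZ]}{c_2D}\Big\}\le\frac{C\|v\|}{m_*}.$$

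Under individual smoothness, $\langle\zeta'(s),d\rangle$ is a centered sample mean of numbers bounded by $L\|d\|^2$. Put $X=\int_0^{\bar\eta}|\langle\zeta'(s),d\rangle|\,ds$. The comparison theorem, Hoeffding's lemma and Jensen's inequality give
$$\mathbb E_ke^{uX}\le2\exp\big(u^2H^2\|d\|^4/(2b)\big)\qquad(u\ge0).$$
Rejection requires $X>c_2D/8$ for one of the two batches, so it has probability at most $4\exp(-cc_2^2b)$. By Cauchy–Schwarz, the bias is at most $C\|v\|/b$ when $c_2^2b\ge C\log n$.

*Decrease.* By (3.1), $\bar\phi$ is $LG^2D$-Lipschitz. Let $s_0=1/(4LG^2)$. Then $\bar\phi(s)<-3D/4$ for $s<s_0$. At each grid point up to $\eta_k$ we have $\bar\phi\le Z$. By the choice of $M$, it follows that $\bar\phi\le Z+Ds_0/(4\bar\eta)$ on $[0,\eta_k]$.

If $Z\le D/4$, then either $\eta_k=\bar\eta$ or $\bar\phi(\eta_k)\ge-c_2D-Z\ge-3D/4$. So $\eta_k\ge s_0$, and $\int_0^{\eta_k}\bar\phi\le-Ds_0/2+\bar\eta Z$. If $Z>D/4$, the integral is at most $\bar\eta Z+Ds_0/4$. In both cases,
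$$f(w_{k+1})-f(w)+\eta_k\langle e_k,d\rangle=\int_0^{\eta_k}\bar\phi\le-\frac{s_0}{2}\|v\|^2+4\bar\eta Z .$$
Finally, $\mathbb E_kZ\le2HG^2\|v\|^2/\sqrt b$, and $Z=0$ if $b=n$. This proves (4.1). ∎

### B. Proof of Theorem 2

**Step 1: Constants.** Multiplying all $f_i$ by a constant and dividing all steps by it leaves the iterates unchanged. So assume $L=\bar\eta=\sqrt H>1$. In this appendix set
$$\eta_-=\frac{1+\bar\eta}2,\qquad\eta_+=\bar\eta,\qquad\Lambda=\frac{\eta_+^2+\eta_-^2}2,\qquad\gamma_0=\frac{\eta_+^2-\eta_-^2}2 .$$
Define a reference orbit by $q_0=u_0$ and
$$u_{i+1}=u_i+\bar\eta q_i,\qquad q_i=u_i+\Psi\Big(\frac{u_i^2}{u_{i-1}^2},\frac{u_i(u_i-u_{i-1})}{u_{i-1}^2}\Big)q_{i-1}.\tag{B.1}$$
The orbit is homogeneous in $u_0$, and $u_{i+1}>2u_i$. Given $N$, choose $u_0=\delta\le2^{-N}$ so that $u_N=1$.

Fix $N$ large enough that $32\bar\eta^2\beta_o^N\le\gamma_0$ and that $\delta$ is sufficiently small in terms of $H$ and $\beta_o$. In particular, require $\delta\bar\eta\le(1-\beta_o)^2/4$ and $1+2\delta\le\eta_-$. Next fix a small $\kappa>0$, and put
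$$\theta=\gamma_0\delta^2\kappa^2/160.$$
Finally fix $\sigma_0,\tau_0>0$ small in terms of these, and a small $\nu\le\sigma_0/2$. In Steps 3–7, $C$ and $O(\cdot)$ may depend on $N$, but not on $\kappa$ or any later parameter.

**Step 2: Sampling noise.** For $1\le n_1\le\lfloor n/2\rfloor$, put $p=2n_1/n$ and $\lambda=pb$. Let $n_1$ of the numbers $\alpha_1,\dots,\alpha_n$ equal $\nu/\sqrt p$, let $n_1$ equal $-\nu/\sqrt p$, and let the rest be zero. Define
$$\sigma=\nu\sqrt{\frac1b+\frac1{pb^2}},\qquad\mu=\frac{\sigma\lambda}{1+\lambda}=\frac{\nu^2}{b\sigma}.$$
The batch mean $\xi$ of the $\alpha_i$ satisfies
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\mu\sigma,\qquad\mathbb P(\xi\ne0)\le2\mu/\sigma,\qquad\mathbb E|\xi|\ge\mu/5.\tag{B.2}$$
Indeed, the integer $X=b\sqrt p\,\xi/\nu$ has $\mathbb EX^2=\lambda\frac{n-b}{n-1}\in[\lambda/2,\lambda]$, so $\mathbb P(X\ne0)\le\min\{1,\lambda\}$. The comparison theorem gives $\mathbb EX^4\le\lambda+3\lambda^2$. By Hölder's inequality,
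$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\frac{\lambda}{5\sqrt{1+\lambda}}.$$

As $n_1$ decreases from $\lfloor n/2\rfloor$ to $1$, the value of $\sigma$ grows from at most $2\nu/\sqrt b$ to at least $\nu\sqrt{n/2}/b$, by factors of at most $\sqrt2$. Choose the largest $n_1$ with $c_2\le\kappa\sigma$. It exists by the hypothesis on $c_2$, and
$$\sigma\le\max\{2\nu/\sqrt b,\ \sqrt2\,c_2/\kappa\}\le\sigma_0.\tag{B.3}$$
If $c_2\le\kappa\nu/\sqrt b$, then $n_1=\lfloor n/2\rfloor$ and all $|\alpha_i|\le2\nu$.

Put $J=1+\lceil\kappa/\mu\rceil$ and $T=(N+1)J$. Assume for now that $m\ge2T$, and let $0<\tau\le\tau_0$. Since $T\ge\kappa/\sigma_0$, we have $\theta m\ge4$.

**Step 3: The instance.** The variables are $t_1,\dots,t_J,x_1,\dots,x_J,y,z$, all initially zero. We write $d[y]$ for the $y$-component of a vector $d$, and similarly for the others. Besides $\Phi$ from (4.3), we use these functions:

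- $g(0)=0$ and $g'(t)=-\max\{0,1-|t-1|\}$.
- $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,5/4]$ and to $1$ on $[3/2,\infty)$.
- $\psi(t)=\chi(2t)-\chi(t)$. It equals $1$ on $[3/4,5/4]$ and vanishes outside $(5/8,3/2)$.
- $\Gamma$ is smooth and odd, with $0\le\Gamma'\le1$. It equals $t$ for $|t|\le5/4$ and is constant for $t\ge3/2$.
- $U(0)=0$ and $U'(y)=\theta\min\{1,\max\{0,Y+1-y\}\}$, where $Y=\theta m-2$.

With the convention $\chi(t_0)=1$, define $f_i=f+\alpha_ih$, where
$$f=\sum_{j=1}^J\big[g(t_j)-\delta\chi(t_{j-1})\Gamma(t_j)-\delta\psi(t_j)\Gamma(x_j)\big]+F,$$
$$F=\Phi(U(y)-\tau z)+(1-\chi(t_J))\Big[\frac\delta2\Gamma(y)^2-\theta\Gamma(y)+\tau\Gamma(z)\Big],$$
$$h=-\sum_{j=1}^J(1-\chi(t_j))\Gamma(x_j)+\kappa\,\Gamma(y)\,\Gamma\Big(\sum_{j<J}P_j^2\Big),\qquad P_j=\Gamma(x_j)\big(1-\chi(2t_{j+1}/\delta)\big).$$
Note that $F=\delta y^2/2$ when $t_J,|y|,|z|\le5/4$, and $|\partial_yF|\le1$ everywhere. Also $f(0)-\inf f\le C_1J$ with $C_1=4$.

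The gradient of $\sum_jg(t_j)$ is $1$-Lipschitz. The rest of $f$ has a Hessian with boundedly many entries in each row, each at most an absolute constant times $\delta$. So $\nabla f$ is $\frac{1+L}2$-Lipschitz.

The map $P$ has a bounded Jacobian, and the $P_j$ depend on disjoint pairs of variables. The derivatives of $\Gamma(\|P\|^2)$ vanish unless $\|P\|^2\le3/2$. Hence $\nabla h$ is $C$-Lipschitz, independently of $J$. Since $\frac1n\sum\alpha_i^2=\nu^2$, the instance is $L$-average smooth for small $\nu$. It is individually smooth when all $|\alpha_i|\le2\nu$.

**Step 4: A good event.** Let $\xi_k$ be the batch mean of the $\alpha_i$ at step $k$. In the first epoch,
$$e_{k+1}-e_k=\xi_k\big(\nabla h(w_{k+1})-\nabla h(w_k)\big).\tag{B.4}$$
We call $k=(j-1)(N+1)+i$, with $0\le i\le N$, *step $i$ of stage $j$*. The last step of stage $j$ has index $k_j=j(N+1)-1$. Write $\hat\xi_j=\xi_{k_j}$ and $\hat\eta_j=\eta_{k_j}$.

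For a suitable $C$, each of the following four bounds fails with probability at most $1/8$:
$$\sum_{k<T}\xi_k^2\le C\kappa\sigma,\qquad\#\{k<T:\xi_k\ne0\}\le C\kappa/\sigma,\tag{B.5}$$
$$\Sigma:=\sum_{j<J}|\hat\xi_j|\ge\frac\kappa{10},\qquad\Big|\sum_{j<J}\big(\Lambda\hat\xi_j-\xi_{k_j+1}\hat\eta_j^2\big)\Big|\le C\sqrt{\kappa\sigma}.\tag{B.6}$$
For (B.5), use (B.2) and Markov's inequality. For (B.6), use Chebyshev's inequality. The sum $\Sigma$ has mean at least $\kappa/5$ and variance at most $3\kappa\sigma$. The last sum is a martingale with variance $O(\kappa\sigma)$, because $\hat\eta_j\le\bar\eta$ is chosen before $\xi_{k_j+1}$ is drawn.

From now on assume all four bounds. By (B.5), $\max_{k<T}|\xi_k|\le C\sqrt{\kappa\sigma}$ and $\sum_{k<T}|\xi_k|\le C\kappa$.

**Step 5: The first $T$ steps.** We prove by induction that, before step $i$ of stage $j$:

1. all earlier steps are at least $\eta_{\min}=(1-\beta_o)/4$;
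2. $|y|\le1$, $z=0$, $x_l=0$ for $l\ge j$, and $t_l=0$ for $l>j$;
3. $t_j=u_i-\delta+O(\sqrt\sigma)$, with $t_j=0$ if $i=0$;
4. $t_l\ge2$ for $l<j$, except when $i=0$ and $l=j-1$; in that case $t_{j-1}\ge2-O(\sqrt\sigma)$ and $x_{j-1}=\delta\hat\eta_{j-1}$.

Suppose this holds up to $w_k$. The only possibly nonzero entries of $\nabla f(w_k)$ are
$$-(t_j+\delta)\ \text{at }t_j,\qquad g'(t_{j-1})\ \text{at }t_{j-1},\qquad-\delta\mathbf 1_{i=N}\ \text{at }x_j,\qquad\delta y\ \text{at }y.$$
The gradient of $h$ has entry $-1$ at each $x_l$ with $l\ge j$. When $i=0$ and $j>1$, it also has entries $2\kappa yx_{j-1}$ at $x_{j-1}$ and $\kappa x_{j-1}^2$ at $y$. Its other entries vanish.

By (B.4), $e_k$ is therefore supported on $y,x_1,\dots,x_{j-1}$. It follows that all $d_k[t_l]\ge0$ and that $d_k[x_j]=\delta\mathbf 1_{i=N}$. The direction $d_k$ vanishes on $z$ and on the variables of later stages. For $l<j$,
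$$|e_k[x_l]|\le E_l:=2|\hat\xi_l|+\kappa|\xi_{k_l+1}|,\qquad|d_k[x_l]|\le\delta\beta_o^{k-k_l}+\frac{E_l}{1-\beta_o}.\tag{B.7}$$
By (B.5), $\sum_lE_l^2\le C\kappa\sigma$.

*The coordinate $y$.* Put $V_k=\delta y_k+e_k[y]$. Then $V_0=0$ and
$$V_{k+1}=V_k+\delta\eta_kd_k[y]+\iota_k,\qquad d_k[y]=-V_k+\beta_kd_{k-1}[y],\qquad|\iota_k|\le2\kappa|\xi_k|.$$
For the realized steps and conjugate parameters, this system is linear in the inputs $\iota_k$. In the response to one unit input, the ratio $\varpi_k=-d_k[y]/V_k$ starts at $1$, and
$$V_{k+1}=(1-\delta\eta_k\varpi_k)V_k,\qquad\varpi_{k+1}=1+\frac{\beta_{k+1}\varpi_k}{1-\delta\eta_k\varpi_k}.$$
Since $\delta\bar\eta\le(1-\beta_o)^2/4$, the interval $[1,2/(1-\beta_o)]$ is invariant for $\varpi_k$. Superposition gives
$$|V_k|+|d_k[y]|\le C\kappa\sum_{l<k}(1-\delta\eta_{\min})^{k-1-l}|\xi_l|.\tag{B.8}$$
Hence the part of $v_k$ in $y,x_1,\dots,x_{j-1}$ has squared norm $O(\kappa\sigma)$, and $\|d_k\|\le C$ by Lemma 1. Once we know that $\eta_k\ge\eta_{\min}$, the same bound holds for $V_{k+1}$. It gives $|y_{k+1}|\le(|V_{k+1}|+|e_{k+1}[y]|)/\delta\le C\kappa^2\le1$.

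*Steps with $i<N$.* Up to $O(\sqrt\sigma)$, the estimate is $-u_i$ times the unit vector of $t_j$. Since $\Psi$ is Lipschitz, $d_k[t_j]=q_i+O(\sqrt\sigma)$. The constants do not grow with $j$, because each stage starts from the exact values $t_j=0$ and $d_k[t_j]=\delta$. For $\eta\le\bar\eta$, the coordinate $t_j$ stays in $[0,1]$, and
$$\phi_k(\eta)=-(t_j+\delta+\eta d_k[t_j])\,d_k[t_j]+O(\sqrt\sigma)<\tfrac12\phi_k(0)<0.$$
So $\eta_k=\bar\eta$, and (B.1) gives item 3 at the next iterate. If $i=0$ and $j>1$, then $d_k[t_{j-1}]\ge\max\{0,2-t_{j-1}\}$. As $\bar\eta>1$, the step brings $t_{j-1}$ to at least $2$.

*The step with $i=N$.* Put $q=d_k[t_j]$, so that $1-O(\sqrt\sigma)\le q\le2/(1-\beta_o)$. Let $t=t_j+\eta q$. While $t\le3/2$, we have $g'(t)\le-1/2$, and so $\phi_k(\eta)\le-q/3$ for small $\delta$ and $\sigma$. Since $c_2\le\kappa\sigma$, condition (2.1) fails there.

On the whole remaining ray $t\ge3/2$, differentiation gives
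$$\phi_k(\eta)=g'(t)q+\delta\hat\xi_j\,a(\eta)+r(\eta),\qquad\tfrac12\le a(\eta)\le\tfrac32,\tag{B.9}$$
$$|r(\eta)|\le r_j:=\sum_{l<j}|e_k[x_l]\,d_k[x_l]|+3|d_k[y]|=O(\sqrt\sigma).$$
Here $a(\eta)$ is the change in $\partial_{x_j}h$, which differs from $1$ by at most $5\kappa$. The term $3|d_k[y]|$ bounds the entire contribution of the coordinate $y$.

By (B.9), a step satisfying (2.1) has $t\ge2-O(\sqrt\sigma)$. Every $\eta\ge\eta_-$, including the cap, gives $t\ge2$. In either case $\hat\eta_j\ge1/(2q)\ge\eta_{\min}$, and $x_j$ becomes $\delta\hat\eta_j$. This completes the induction. It also shows that $w_T$ has $|y|\le1$, $z=0$ and all $t_l\ge2-O(\sqrt\sigma)$.

**Step 6: Every search creates a bias.** Put $\varrho_j=r_j+c_2D_{k_j}$. Formula (B.9) has two consequences.

- If $\delta\hat\xi_j/2>\varrho_j$, the slope exceeds $c_2D_{k_j}$ on all of $[\eta_-,\infty)$. So $\hat\eta_j\le\eta_-$.
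- If $\delta\hat\xi_j/2<-\varrho_j$, the slope is below $-c_2D_{k_j}$ on the whole ray. So $\hat\eta_j=\eta_+$.

In the remaining case $|\hat\xi_j|\le2\varrho_j/\delta$. Thus, in all cases,
$$\hat\xi_j(\hat\eta_j^2-\Lambda)\le-\gamma_0|\hat\xi_j|+\frac{4\bar\eta^2}\delta\,\varrho_j\mathbf 1_{\hat\xi_j\ne0}.\tag{B.10}$$
By (B.7) and $c_2\le\kappa\sigma$,
$$\varrho_j\le\delta\sum_{l<j}\beta_o^{N(j-l)}E_l+3|d_{k_j}[y]|+C\kappa\sigma .$$
We sum the first term geometrically, the second by (B.8), and the third by the count in (B.5). This gives
$$\sum_{j<J}\varrho_j\mathbf 1_{\hat\xi_j\ne0}\le4\delta\beta_o^N\Sigma+C\kappa^2 .$$
By the choice of $N$, the sum of (B.10) over $j<J$ is at most $-\gamma_0\Sigma/2+C\kappa^2$. Now (B.4), the values of $\partial_yh$ in Step 5, and (B.6) yield
$$e_T[y]=\kappa\delta^2\sum_{j<J}(\hat\xi_j-\xi_{k_j+1})\hat\eta_j^2\le\kappa\delta^2\Big(-\frac{\gamma_0\kappa}{20}+C\kappa^2+C\sqrt{\kappa\sigma}\Big)\le-4\theta.\tag{B.11}$$
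The last inequality holds once $\kappa$, and then $\sigma_0$, are small enough.

**Step 7: The climb.** From here on, $k$ counts steps across epochs. In the region where all $t_l\ge3/2$, we have $\nabla h=0$ and
$$f=\sum_lg(t_l)+\Phi(U(y)-\tau z)+\text{const}.$$
The iterates stay in this region after step $T$, because $g'\le0$. So the error equals $e_T$ until the first restart and is zero afterwards.

During the rest of the first epoch, $0\le\partial_yf\le\theta$. With (B.8) and (B.11), this gives $d_k[y]\ge2\theta$. For $\eta\le\bar\eta$,
$$\phi_k(\eta)=a_1(\eta)\,e_T[y]\,d_k[y]+O(\sqrt\sigma+\tau^2),\qquad\tfrac34\le a_1(\eta)\le1.$$
Hence $\phi_k(\eta)<\phi_k(0)/2<0$, and every step equals the cap. So $y$ gains at least $2\theta$ per step and ends the epoch at or above $\theta m-1=Y+1$. There $U'=0$, so $y$ never moves again.

For all $k\ge T$ we therefore have
$$U(y_k)\ge\theta\min\{Y,\ 2\theta(k-T)-1\},\qquad\tau z_k\le\frac{\bar\eta\tau^2(k-T)}{1-\beta_o}.$$
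Since $\theta Y\ge\theta^2m/2$ and $\tau_0$ is small, $U(y_k)-\tau z_k\ge-1$ for
$$T\le k\le k_*:=\frac{(1-\beta_o)\theta^2m}{2\bar\eta\tau^2}.$$
For these $k$ we have $\partial_zf=-\tau$. For $k<T$, Step 5 gives $\|\nabla f\|\ge\delta\ge\tau$. Thus $\|\nabla f\|\ge\tau$ through step $k_*$.

**Step 8: Scaling.** Replace $f_i(w)$ by $A^2f_i(w/A)$, where $A^2=\Delta/(C_1J)$. This preserves $L$ and the admissible steps, makes the gap at most $\Delta$, and multiplies gradients by $A$. Choose $\tau=2\sqrt\epsilon/A$, so that $\tau^2=4C_1JL/K$.

The constants $N,\kappa,\nu$ depend only on $H,\beta_o,\Psi$. So (B.3) and $1/\mu=b\sigma/\nu^2$ give $T\le Cm_*$. The hypotheses on $m$ and $K$ then ensure $m\ge2T$ and $\tau\le\tau_0$. Finally, $k_*\ge cmK/m_*$. ∎

### C. Proof of Theorem 4

**(i)** Let $I=\int_0^{\bar\eta}\phi_k'(s)^2\,ds$. Assumption 1 gives $\mathbb E_kI\le\bar\eta L^2\|d_k\|^4$. On a cell of length $s$, the slope varies by at most $\sqrt{sI}$. So bisection stops within $1+\log_2(1+4\bar\eta I/(c_2D_k)^2)$ rounds. The same holds for the second batch. By Jensen's inequality and (3.1), Algorithm 2 uses $O(\log(2/c_2))$ trial points per step in expectation. Now apply the upper bound in Theorem 3.

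**(ii)** We prove the conclusion of Theorem 2 for trial-step searches, with $m_*$ replaced by $\sqrt b$, for every $b\le n/2$. The proof of Theorem 3 then gives a cost of at least $c(n+bK+nK/\sqrt b)\ge c(n+n^{2/3}K)$. For $b>n/2$, the bound $n+cbK$ suffices.

Normalize so that $L=\eta_->1$. Use the construction of Appendix B with the given $\eta_\pm$ and with $n_1=\lfloor n/2\rfloor$. We add one variable, which moves the flat part of the slope to the edge of the acceptance band.

*Reference orbit.* For $\pi>0$, put $W_i=\pi^2+u_i^2+u_0^2\mathbf 1_{i=N}$. Let $\bar\beta_i$ be the AFR value of the ratio $W_i/W_{i-1}$, with indices taken modulo $N+1$. Use $\bar\beta_i$ in (B.1) for $1\le i\le N$. Let $(\bar d_i)$ be the unique $(N+1)$-periodic solution of $\bar d_i=\pi+\bar\beta_i\bar d_{i-1}$. It lies in $[\pi,\pi/(1-\beta_o)]$.

The quantity
$$\bar\Xi=c_2(u_Nq_N+u_0^2)-(1-c_2)\pi\bar d_N$$
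is continuous and homogeneous in $(u_0,\pi)$. It is negative when $u_0/\pi$ is small and positive when $u_0/\pi$ is large. So we can choose $u_0=\delta\le2^{-N}$ and $\pi$ with $u_N=1$ and $\bar\Xi=0$.

*The instance.* Add a variable $x_0$, and add to $f$ the term $T'\Phi(-\pi x_0/T')$, where $T'=\bar\eta\pi^2T/(1-\beta_o)$. Its derivative equals $-\pi$ at all trial points in $[0,\bar\eta]$ during the first $T$ steps. Its curvature is at most $1/T\le\sigma/\kappa$, and it adds $O(J)$ to the gap. Its contribution to the slope is nonpositive and changes by $O(\sigma/\kappa)$ within a step. So the steps with $i<N$ and the steps of the climb still equal the cap.

*The last step of a stage.* Formula (B.9) gains the term $-\pi d_k[x_0]\le-\pi^2$, so $\phi_k<0$ on $[0,\bar\eta]$. The search therefore returns either $\eta_-$ or a step of at least $\eta_+$. In both cases $t_j$ reaches $2$. Thus the induction of Step 5 goes through, with $g'(t_{j-1})=0$ throughout.

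Consequently $\|v_k\|^2=\pi^2+(t_j+\delta)^2+\delta^2\mathbf 1_{i=N}+O(\kappa\sigma)$. The AFR rule depends only on these norms. Induction within each stage therefore gives
$$t_j+\delta=u_i+O(\kappa\sigma),\qquad d_k[t_j]=q_i+O(\kappa\sigma),\qquad\beta_k=\bar\beta_i+O(\kappa\sigma)\quad(k\ge1).$$
Since $\beta_k\le\beta_o$, also $d_k[x_0]=\bar d_i+O(\kappa\sigma+\beta_o^k)$.

At $k=k_j$, the value $D_k$ is within $r_j$ of $(t_j+\delta)q+\delta^2+\pi d_k[x_0]$. Using $\bar\Xi=0$, we obtain
$$\big|\phi_k(\eta_-)+c_2D_k-\delta\hat\xi_j\,a(\eta_-)\big|\le2r_j+C\kappa\sigma+C\beta_o^k .$$
The trial step passes exactly when $\phi_k(\eta_-)+c_2D_k\ge0$. Hence (B.10) holds with $\varrho_j=2r_j+C\kappa\sigma$, except possibly in the first $O(\log(1/(\kappa\sigma)))$ stages.

Those stages change the sum in Step 6 by $O(\sqrt\sigma\log(1/(\kappa\sigma)))$, which tends to zero with $\sigma$. So (B.11) holds for small $\sigma_0$. Steps 7 and 8, with a larger $C_1$, complete the proof. ∎
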